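# An Intervention Hierarchy for Routed State Controls on Linear Backbones with Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based fine-tuning corrects the hidden states of a frozen model at selected intervention sites. The recent SURF method removes sites and can compensate by activating more rank-one features, from a shared top-$k$ pool, at those that remain. We determine how well this compensation can work in a linear–Gaussian model. The backbone is linear and invertible, the target update has $m$ equal nonzero singular values, and Gaussian tokens are padded with $m+2$ spare coordinates. Suppose that $C$ interventions activate $k_1,\dots,k_C\ge2$ features, at most $m/4$ in total, from a pool of size $m^2\le R\le e^{\sqrt m}$. We prove that the optimal relative squared error is
$$\prod_{c=1}^{C}\Big(1+\Theta\Big(\frac{k_c\log R}{m}\Big)\Big)^{-1},$$
with universal constants. The lower bound holds for all weights, and the matching construction uses one shared pool and one shared router. The number of interventions is therefore the exponent at which the error decays. In particular, for fixed $C$ and a total budget of $m/4$, matching the best controller with $C+1$ interventions and a pool of size $m^2$ requires a superpolynomial pool when only $C$ interventions are allowed.

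## 1 Introduction

State-based methods adapt a frozen network by adding learned controls to its hidden states (Zhang et al., 2025; Nguyen et al., 2026). Every intervention costs inference time. SURF (Anonymous, 2026) therefore groups layers and intervenes once per group, using a few rank-one features that a top-$k$ router selects from a shared pool.

The theoretical support for this design is Theorem 3.1 of that paper. On a linear backbone, linear controls of ranks $r_\ell$ merge exactly into one control of rank at most $\sum_\ell r_\ell$. Its authors accordingly propose feature budgets that grow additively when layers are merged. That theorem does not analyze the router, however, which leaves two questions:

(RQ1) How few routed features can approximate an update of aggregate rank $m$?

(RQ2) Can a larger budget or a larger pool replace an intervention?

We answer both, for every number of interventions, in the linear–Gaussian model of Section 2. The main difficulty is that later routers see states which earlier controls have shaped. These states need not be Gaussian or isotropic, so an error bound for one layer on Gaussian inputs cannot simply be iterated. We instead bound the information gained by one intervention, uniformly over a class of distributions that interventions preserve.

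Our contributions are as follows.

- **A lower bound at every depth.** With at most $m/4$ active features in total and $\log R\le\sqrt m$, the error of any controller is at least a product of one factor per intervention (Theorem 3.2).
- **A matching construction.** For invertible backbones with spare coordinates, $k_c\ge2$ and $R\ge m^2$, the SURF architecture attains this bound up to a universal constant in the budgets (Theorem 3.3).
- **A strict hierarchy.** In this range, error $\varepsilon$ takes $\Theta\big(mC(\varepsilon^{-1/C}-1)/\log R\big)$ active features. Removing one intervention can force a superpolynomially larger pool (Section 4).

## 2 Motivation

### 2.1 Routed Controls in the Linear Case

We work where merging linear controls is exact, so any loss from coarsening is due to the sparse routed control.

**Task.** The input state is $x_1=(\xi,0,\dots,0,1)\in\mathbb R^{d+m+2}$, with $\xi\sim N(0,I_d)$. The frozen group transitions are linear maps $F_c=G_c\oplus I_{m+2}$, and $F=F_C\cdots F_1$. The target is
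$$y^\star=Fx_1+(\Delta\xi,0),$$
where $\Delta\in\mathbb R^{d\times d}$ has rank $m$ and all its nonzero singular values equal $\gamma>0$.

For example, take $L$ identity layers, and let the control at each layer be $\gamma$ times the projection onto one of $L$ orthogonal $r$-dimensional subspaces. Then $m=Lr$. All layer similarities equal one, so SURF's grouping rule merges every layer.

**Controller.** A pool consists of $R$ triples $(w_q,a_q,b_q)$. At intervention $c$, let $S_c(x)$ index the $k_c$ largest scores $w_q^\top x$, with ties broken by index. Let $\omega_{c,q}(x)$ be the softmax of these scores over $S_c(x)$. The dynamics are
$$x_{c+1}=F_cx_c+g_c(x_c),\qquad g_c(x)=\sum_{q\in S_c(x)}\omega_{c,q}(x)\,b_q\,a_q^\top x. \tag{1}$$
Write $K=\sum_ck_c$ for the total budget, where $1\le k_c\le R$. The *relative error* of an output $y$ is $\mathbb E|y-y^\star|^2/(\gamma^2m)$. Let $\mathcal E(k_1,\dots,k_C;R)$ be the infimum of the relative error of $x_{C+1}$ over all pools.

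### 2.2 Why Ranks and Pattern Counts Are Insufficient

A linear control of rank $K$ has relative error at least $1-K/m$. Routing can do better, because the identities of the active features carry information about the token. Intervention $c$ has at most $\binom R{k_c}\le e^{m\rho_c}$ routing patterns, where
$$\rho_c=\frac{k_c\log(eR/k_c)}{m}.$$
The usual volume argument turns this count into an error bound of the form $\exp(-O(\sum_c\rho_c))$. For large pools, such a bound cannot distinguish one intervention with $K$ features from many interventions sharing them. We show that one intervention conveys only $\frac m2\log(1+\rho_c)+O(m)$ nats.

## 3 Methodology

This section states the lower bound and the construction. Proofs are in Appendix C. The symbols $\kappa,\kappa_0,\kappa_1,\dots$ denote universal positive constants.

### 3.1 Lower Bound: The Information in One Intervention

**Queries.** An $(N,k,J)$-*query* consists of $N$ affine functions divided into $J$ lists, together with positive budgets $k^{(1)},\dots,k^{(J)}$ summing to $k$. Its answer $S$ contains the indices of the $k^{(j)}$ largest functions in each list $j$, with ties broken by index. A single router has $J=1$.

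A density $f$ is *$\lambda$-strongly log-concave* if $f(x)e^{\lambda|x|^2/2}$ is log-concave.

**Proposition 3.1 (Information in a Routing Decision).** *Let $X$ have a $\lambda$-strongly log-concave density on $\mathbb R^n$, where $\lambda\ge0$. Let $S$ be the answer to an $(N,k,J)$-query at $X$, and suppose $m\ge\max\{n,k,J\log^2N\}$. Put $\rho=k\log(eN/k)/m$ and $O=\sqrt{\rho\lambda}\,X+Z$, where $Z$ is an independent standard Gaussian. Then*
$$I(X;S,O)\le\frac n2\log(1+\rho)+\kappa_1m\min\{1,\rho\}. \tag{2}$$

For $\lambda=0$, this bounds the entropy of the routing decision under every log-concave law. For $X\sim N(0,I/\lambda)$, the observation $O$ alone carries $\frac n2\log(1+\rho)$ nats, so the routing decision adds only $O(m)$. This joint form is what allows iteration.

**Theorem 3.2 (Intervention–Capacity Lower Bound).** *In the model of Section 2.1, let $K\le m/4$.*

***(i) Sequential controls.*** *If $\log R\le\sqrt m$, then*
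$$\mathcal E(k_1,\dots,k_C;R)\ \ge\ \prod_{c=1}^C\frac1{1+\kappa\rho_c}.$$

***(ii) Controls evaluated on the frozen trajectory.*** *If $C\log^2(CR)\le m$, then for every pool the output*
$$Fx_1+\sum_{c=1}^CF_C\cdots F_{c+1}\,g_c(F_{c-1}\cdots F_1x_1) \tag{3}$$
*has relative error at least $\big(1+\kappa K\log(eCR/K)/m\big)^{-1}$.*

The proof places no restriction on weight norms, coherence or load balance. It also allows router biases, separate pools for each group, and arbitrary nonlinear functions of the active scores and projections.

Expression (3) is the propagated boundary control in Equation (7) of the SURF paper. By part (ii), its budgets can only add, even if all its weights are optimized afresh.

### 3.2 Construction: Sequential Refinement with a Shared Pool

Each intervention approximates the part of the token that its predecessors missed. The spare coordinates store the current approximation and a counter. The counter directs the shared router to an unused part of the pool.

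Let $\mu_P$ be the expected maximum of $P$ independent standard Gaussians. It is standard that $\mu_P^2=\Theta(\log P)$ for $P\ge2$.

**Theorem 3.3 (Multiplicative Refinement).** *In the model of Section 2.1, suppose that $m\ge2$, that every $G_c$ is invertible, that every $k_c\ge2$, and that $P=\lfloor R/K\rfloor\ge2$. Then*
$$\mathcal E(k_1,\dots,k_C;R)\ \le\ \prod_{c=1}^C\Big(1+\frac{(k_c-1)\mu_P^2}{m+3}\Big)^{-1}.$$

Neither theorem depends on $\gamma$, so the gap between (1) and (3) persists for arbitrarily small updates. This is consistent with SURF's quadratic merging bound, which assumes controls with small Lipschitz constants. Top-$k$ controls are generally discontinuous.

## 4 Consequences

### 4.1 The Optimal Feature Budget

**Corollary 4.1 (Budget Law).** *Suppose the $G_c$ are invertible, every $k_c\ge2$, $K\le m/4$, and $m^2\le R\le e^{\sqrt m}$. Then*
$$\prod_{c}\Big(1+\kappa_2\frac{k_c\log R}{m}\Big)^{-1}\le\mathcal E\le\prod_{c}\Big(1+\frac{k_c\log R}{\kappa_2m}\Big)^{-1}.$$
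*For $0<\varepsilon<1$, put $K_C(\varepsilon)=mC(\varepsilon^{-1/C}-1)/\log R$. Under any allocation, $\mathcal E\le\varepsilon$ requires $K\ge K_C(\varepsilon)/\kappa_2$. With equal budgets, $K\ge\kappa_2K_C(\varepsilon)$ suffices.*

Table 1: Total active features for error $\varepsilon\le1/2$, up to constants, within the range of Corollary 4.1.

| Control | Active features |
|---|---|
| Linear, any number of interventions | $m$ |
| Routed, one intervention | $m\,\varepsilon^{-1}/\log R$ |
| Routed, two interventions | $m\,\varepsilon^{-1/2}/\log R$ |
| Routed, at least $\log(1/\varepsilon)$ interventions | $m\log(1/\varepsilon)/\log R$ |

This answers RQ1. At fixed accuracy, routing improves on the aggregate-rank budget by a factor of order $\log R$, and no more. Both bounds are independent of the group lengths, and both are smallest for equal budgets.

### 4.2 The Cost of Removing One Intervention

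**Corollary 4.2 (Strict Hierarchy).** *For each $C\ge1$ there is $\alpha_C>0$ with the following property. Let the backbone be invertible, $m\ge8(C+1)$, and $m^2\le R\le\exp(m^{1/4})$. Consider $C+1$ interventions with pool size $R$ and $\lfloor m/(4C+4)\rfloor$ features each. If $C$ interventions, with any grouping, pool size $R'$ and total budget at most $m/4$, have no larger optimal error, then*
$$\log(eR')\ge\alpha_C(\log R)^{1+1/C}.$$

This answers RQ2. In this regime, no polynomial enlargement of the pool replaces even one intervention.

## 5 Related Work

**Expressivity of Routed Layers.** The closest lower bound we know is due to Boix-Adserà (2025). It shows that one hard-gated layer with fewer than $d/2$ active neurons and at most $e^{cd}$ expert configurations cannot approximate the identity on Gaussian inputs. Here $c$ is a small constant, which corresponds to one intervention with small $\rho_1$. Boix-Adserà & Rigollet (2025) and Su et al. (2026) also measure expressivity through counts of configurations or regions. Theorem 3.2 covers every number of interventions and the range $\rho_c\gg1$, where counting leaves exponentially small errors possible. Unlike oscillation-based depth separations (Telgarsky, 2016), our hierarchy has a linear target.

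**One-Pass and Sequential Encoders.** Shevchenko et al. (2023) show that a class of two-layer autoencoders misses the Gaussian rate–distortion limit. Kögler et al. (2024) and O'Neill et al. (2025) study related gaps on sparse data. The recursion behind Theorem 3.3 is a block form of matching pursuit (Mallat & Zhang, 1993), close to the sequential Gaussian encoder of Venkataramanan et al. (2014). We claim no novelty for the recursion. We implement it with a shared router and prove that its dependence on the number of rounds is optimal.

**Convex Geometry.** Lemma C.2 is an information-theoretic counterpart of the polytope approximation theorems of Dudley (1974), Bronshtein & Ivanov (1975), and Naszódi et al. (2020). From them we take the idea of discretizing the sum of a point and its normal, and the use of polar volumes. The random pivot follows Clarkson & Shor (1989). Adding Gaussian observations to maintain strong log-concavity is an idea from stochastic localization (Eldan, 2013).

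## 6 Conclusion and Limitations

**Conclusion.** Ranks of linear controls add when interventions are merged. In our model, the accuracy gains of routed controls multiply across interventions, so adding their budgets does not in general preserve accuracy.

**Limitations.** The results concern linear backbones, Gaussian tokens and updates with a flat spectrum. The construction needs spare coordinates and weights of very different scales, and we do not show that training finds it. The lower-bound constant is large and is not computed, so we make no numerical claim about SURF's experimental settings. The bounds match up to a constant in each budget, which permits a factor $e^{O(C)}$ in the error. We do not determine the exact constants.

# Supplementary Material

## A Notations

Logarithms are natural, and $t_\pm=\max\{\pm t,0\}$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Factor $\Delta=\Gamma\Pi$ with $\Pi\Pi^\top=I_m$ and $\Gamma^\top\Gamma=\gamma^2I_m$, and put $z=\Pi\xi\sim N(0,I_m)$.

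We use the following known facts.

- **(F1)** If $X$ is log-concave and $\ell$ is affine, then $t\mapsto\mathbb P(\ell(X)>t)$ is log-concave (Prékopa, 1973).
- **(F2)** A $\lambda$-strongly log-concave law satisfies $\lambda\operatorname{Cov}\preceq I$ (Brascamp & Lieb, 1976).
- **(F3)** A log-concave density on $\mathbb R^n$ with identity covariance is at most $\Lambda^n$, for a universal $\Lambda$. This is the slicing theorem (Klartag & Lehec, 2025), combined with the fact that the maximum is at most $e^n$ times the value at the mean (Fradelizi, 1997).
- **(F4)** A convex body $\mathcal K\subset\mathbb R^n$ with centroid $0$ satisfies $\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^\circ)\le\operatorname{vol}(B_2^n)^2\le(2\pi)^n/n!$ (Blaschke–Santaló; see Meyer & Pajor, 1990).
- **(F5)** Gibbs' inequality: $h(Y)\le\mathbb Ef(Y)+\log\int e^{-f}$.

## B Algorithm

**Algorithm 1: Sequential refinement.** For each $c$, draw a sub-pool of $P(k_c-1)$ independent vectors $v_q\sim N(0,I_m)$. Set $e_1=z$. For $c=1,\dots,C$:

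1. Let $I_c$ index the $k_c-1$ largest values of $\langle v_q,e_c\rangle$ in sub-pool $c$.
2. Set $e_{c+1}=e_c-\beta_c\sum_{q\in I_c}\langle v_q,e_c\rangle v_q$.

Return $\Gamma(z-e_{C+1})$. The step sizes $\beta_c$ are chosen in Section C.4.

## C Theoretical Results

### C.1 Two Lemmas on Log-Concave Measures

Call a convex function $\psi:\mathbb R^n\to\mathbb R$ *admissible* if its subgradients grow at most linearly. For $X$ with a log-concave density, define
$$\mathcal P_X(\psi)=\mathbb E\langle X-\mathbb EX,\nabla\psi(X)\rangle.$$
The gradient exists almost surely. Its monotonicity gives $\mathcal P_X(\psi)\ge0$.

**Lemma C.1.** *If $X$ has density $e^{-V-\psi}$ on $\mathbb R^n$, where $V$ is convex with values in $\mathbb R\cup\{+\infty\}$ and $\psi$ is admissible, then $\mathcal P_X(\psi)\le n$.*

*Proof.* Translate so that $\mathbb EX=0$, and let $0<t<1$. Jensen's inequality gives $V(0)\le\mathbb EV(X)$. By convexity, $\mathbb EV(tX)\le\mathbb EV(X)$. By (F5),
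$$\mathbb E(V+\psi)(X)+n\log t=h(tX)\le\mathbb E(V+\psi)(tX).$$
Hence $\mathbb E[\psi(X)-\psi(tX)]\le-n\log t$. Divide by $1-t$ and let $t\uparrow1$, using dominated convergence. ∎

**Lemma C.2.** *Let $X$ have a log-concave density on $\mathbb R^n$, and let $\psi$ be admissible. There is a randomized observation $Y$ of $X$ such that*
$$I(X;Y)\le\frac n2\log\Big(1+\frac{\mathcal P_X(\psi)}n\Big)+\kappa_0n,\qquad
\mathbb E\langle X-X',\nabla\psi(X)-\nabla\psi(X')\rangle\le\frac n2,$$
*where $X'$ is a conditionally independent copy of $X$ given $Y$.*

*Proof.* The statement is invariant under invertible affine changes of variable, so assume $X$ has mean zero and identity covariance. Put $\delta=(1+\mathcal P_X(\psi)/n)^{-1}$. Add an affine function to $\delta\psi$ to obtain a function $\varphi$ such that $\mathbb E\varphi(X)=n$ and $W=\nabla\varphi(X)$ has mean zero. Then $\mathbb E\langle X,W\rangle=\delta\mathcal P_X(\psi)\le n$. With $Z_0$ an independent standard Gaussian, define
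$$Y=X+W+\sqrt\delta\,Z_0.$$

*Step 1 (accuracy).* Let $W'=\nabla\varphi(X')$. Since $\langle a,b\rangle\le|a+b|^2/4$,
$$\mathbb E\langle X-X',W-W'\rangle\le\tfrac12\,\mathbb E\big|X+W-\mathbb E[X+W\mid Y]\big|^2\le\tfrac12\,\mathbb E|X+W-Y|^2=\frac{\delta n}2.$$
Dividing by $\delta$ proves the second claim.

*Step 2 (a large convex set).* For every $u$, convexity gives
$$\varphi(u)\ge\varphi(X)+\langle W,u-X\rangle. \tag{4}$$
Taking expectations shows that $\varphi\ge0$. Let $\mathcal K=\{u:\varphi(u)\le4n,\ |u|^2\le4n\}$. Markov's inequality gives $\mathbb P(X\in\mathcal K)\ge\frac12$. By (F3), $\operatorname{vol}(\mathcal K)\ge\frac12\Lambda^{-n}$.

*Step 3 (information).* Let $\sigma$ be the support function of $\mathcal K$. By (4) and $\varphi\ge0$, we have $\sigma(W)\le4n+\langle W,X\rangle$. Also $\mathbb E\sigma(X+\sqrt\delta Z_0)\le2\sqrt n\sqrt{2n}\le3n$. Subadditivity gives $\mathbb E\sigma(Y)\le8n$.

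Since $\mathbb EY=0$, translating $\mathcal K$ does not change $\mathbb E\sigma(Y)$. Move its centroid to the origin. By (F4),
$$\int e^{-\sigma}=n!\operatorname{vol}(\mathcal K^\circ)\le2(2\pi\Lambda)^n.$$
Thus (F5) gives $h(Y)\le\kappa_0n$. Finally, $I(X;Y)=h(Y)-\frac n2\log(2\pi e\delta)$. ∎

### C.2 Proof of Proposition 3.1

We always have $H(S)\le\log\binom Nk\le m\rho$. By (F2) and the Gaussian maximum-entropy bound, $I(X;O)\le\frac n2\log(1+\rho)$. This proves the case $\rho\le1$.

Assume $\rho>1$, so that $N\ge2$. We build an auxiliary observation after which $S$ and $O$ carry only $O(m)$ further information. All auxiliary randomness is independent of $Z$.

*Step 1 (from ranks to half-spaces).* Let $s=\lceil6\log N\rceil\le8\log N$. In list $j$, mark each index independently with probability $\theta_j=\min\{1,s/k^{(j)}\}$. Reveal, in order, the $2\theta_jk^{(j)}$ highest-ranked marked indices. Let $A_j$ consist of all indices of the list ranked at or above the last one revealed. If too few indices are marked, reveal none and let $A_j$ be the whole list.

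Let $U$ consist of the marks and the revealed indices, and let $A=\bigcup_jA_j$. The marks are independent of $X$, so
$$I(X;U)\le2sJ\log N\le16m. \tag{5}$$
The size of $A_j$ is dominated by a negative binomial variable of mean $2k^{(j)}$. Hence $\mathbb E|A|\le2k$.

The set $A_j$ can miss an element of $S$ from list $j$ only if at least $2\theta_jk^{(j)}$ of the top $k^{(j)}$ indices are marked. This is impossible if $\theta_j=1$. Otherwise, Chernoff's bound gives probability at most $e^{-s/3}\le N^{-2}$. Thus $\mathbb P(S\not\subseteq A)\le1/N$. Describing $S$ as a subset of $A$ when possible, and as a subset of $[N]$ otherwise, gives
$$H(S\mid A)\le(1+2k+1)\log2\le3k. \tag{6}$$

Conditioning on $U$ restricts $X$ to a convex set, which preserves $\lambda$-strong log-concavity. Given $U$, each event $\{q\in A\}$ either has probability $0$ or $1$, or agrees almost surely with a half-space $\{y_q(X)>0\}$ of probability $p_q\in(0,1)$. Here $y_q$ is affine. Sums over $q$ below run over the latter indices, so $\mathbb E\sum_qp_q\le2k$.

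*Step 2 (normalization).* By (F1), the function $t\mapsto\log\mathbb P(y_q>t\mid U)$ is concave. It is finite near $0$, negative at $0$, and tends to $0$ as $t\to-\infty$. It therefore has a negative supergradient at $0$. Multiply $y_q$ by a positive constant to make this supergradient $-1$. Then $\mathbb P(y_q>t\mid U)\le p_qe^{-t}$ for every real $t$. Integrating gives
$$\mathbb E[(y_q)_+\mid U]\le p_q,\qquad
\mathbb E[\min\{1,e^{2y_q}\}\mid U]\le\int_{-\infty}^02e^{2t}p_qe^{-t}\,dt=2p_q. \tag{7}$$

*Step 3 (a sparse Poisson observation).* Given $(X,U)$, draw independent counts $T_q\sim\operatorname{Poisson}((y_q)_+/\rho)$. Set $T_q=0$ for the remaining indices. By (7), the total count has mean at most $2k/\rho$.

The geometric law maximizes entropy on the nonnegative integers at a given mean. By concavity, $N$ counts of total mean at most $\nu$ therefore have joint entropy at most $\nu\log(e(1+N/\nu))$. It follows that
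$$H(T)\le\frac{2k}\rho\Big(\log\frac{eN}k+\log(2\rho)\Big)\le2m+2k\le4m. \tag{8}$$

Put $\psi_0=\sum_q(y_q)_+$. Conditioning on $T$ multiplies the density of $X$ given $U$ by a constant times
$$e^{-\psi_0/\rho}\prod_q(y_q)_+^{T_q},$$
where $0^0=1$. Every factor is log-concave, so the posterior given $(U,T)$ is still $\lambda$-strongly log-concave. Under this posterior, Lemma C.1 gives $\mathcal P_X(\psi_0)\le\rho n$. Together with (F2), this shows that
$$\psi(x)=\psi_0(x)+\tfrac12\rho\lambda|x|^2$$
satisfies $\mathcal P_X(\psi)\le2\rho n$.

Apply Lemma C.2 for each of the countably many values of $(U,T)$, and put $\Omega=(U,T,Y)$. By (5) and (8),
$$I(X;\Omega)\le20m+\frac n2\log(1+2\rho)+\kappa_0n. \tag{9}$$

*Step 4 (decoding from a posterior sample).* Let $X'$ be a conditionally independent copy of $X$ given $\Omega$. Write $y_q'=y_q(X')$, $\chi_q=\mathbf 1[y_q>0]$ and $\chi_q'=\mathbf 1[y'_q>0]$. Pointwise,
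$$(\chi_q-\chi_q')(y_q-y_q')\ge\chi_q\,(y_q')_-.$$
The second conclusion of Lemma C.2 therefore gives
$$\mathbb E\sum_q\chi_q\,(y_q')_-+\rho\lambda\,\mathbb E|X-X'|^2\le\frac n2. \tag{10}$$

Predict $\chi_q=1$ with probability $\pi_q=\frac12\min\{1,e^{2y_q'}\}$. Then $-\log\pi_q=\log2+2(y_q')_-$ and $-\log(1-\pi_q)\le2\pi_q$. The pair $(U,X')$ has the law of $(U,X)$, so (7) applies to $y_q'$. Entropy is at most cross-entropy, and hence
$$H(A\mid\Omega)=H(A\mid\Omega,X')\le\mathbb E\sum_q\big[\chi_q\log2+2\chi_q(y_q')_-+2\pi_q\big]\le n+6k. \tag{11}$$
The Gaussian channel bound and (10) also give
$$I(X;O\mid\Omega)\le\frac{\rho\lambda}2\,\mathbb E\big|X-\mathbb E[X\mid\Omega]\big|^2=\frac{\rho\lambda}4\,\mathbb E|X-X'|^2\le\frac n8. \tag{12}$$

*Step 5 (summation).* By the chain rule,
$$I(X;S,O)\le I(X;\Omega)+I(X;O\mid\Omega)+H(A\mid\Omega)+H(S\mid A).$$
Insert (9), (12), (11) and (6). Since $n,k\le m$ and $1+2\rho\le2(1+\rho)$, this proves (2). ∎

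### C.3 Proof of Theorem 3.2

Condition on $\xi-\Pi^\top z$, which is independent of $z$. Then $x_1$ is an affine function of $z$.

**(i) Sequential controls.** Put
$$n_c=m-2\sum_{j\le c}k_j,\qquad\lambda_c=\prod_{j\le c}(1+\rho_j).$$
We construct increasing histories $\mathcal H_c$, starting from the empty history $\mathcal H_0$, with two properties:

- (a) $\mathcal H_c$ determines the first $c$ control values.
- (b) Given $\mathcal H_c$, the vector $z$ has a $\lambda_c$-strongly log-concave density on an affine subspace of dimension $n_c$.

Measuring entropy in orthonormal coordinates on that subspace, define the deficit
$$D_c=\frac{n_c}2\log\frac{2\pi e}{\lambda_c}-h(z\mid\mathcal H_c).$$
Initially $D_0=0$.

*Step 1 (routing).* Fix $\mathcal H_{c-1}$. By (a) and the linearity of the backbone, $x_c$ is a known affine function of $z$. Thus $S_c$ answers an $(R,k_c,1)$-query.

Reveal $S_c$ and the observation $O$ of Proposition 3.1, taking $\lambda=\lambda_{c-1}$ and $n=n_{c-1}$. The value of $S_c$ restricts $z$ to a convex set. The likelihood of $O$ adds $\rho_c\lambda_{c-1}$ to the strong log-concavity parameter, which becomes $\lambda_c$. By (2), the average posterior entropy is at least
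$$\frac{n_{c-1}}2\log\frac{2\pi e}{\lambda_c}-D_{c-1}-\kappa_1m\min\{1,\rho_c\}.$$

*Step 2 (coefficients).* The control value now depends only on the $2k_c$ affine functions $w_q^\top x_c$ and $a_q^\top x_c$, for $q\in S_c$. Within the current affine subspace, choose $2k_c$ orthonormal directions whose span contains the gradients of these functions. Reveal the coordinates of $z$ along those directions. This completes $\mathcal H_c$.

Property (a) holds by construction. Property (b) holds because restriction to an affine subspace preserves strong log-concavity.

By (F2), the revealed coordinates have conditional entropy at most $k_c\log(2\pi e/\lambda_c)$. The chain rule gives
$$D_c\le D_{c-1}+\kappa_1m\min\{1,\rho_c\}. \tag{13}$$

*Step 3 (from entropy to error).* By (a), $x_{C+1}-Fx_1$ is determined by $\mathcal H_C$. Since $y^\star-Fx_1=(\Gamma z,0)$, the relative error is at least $\frac1m\mathbb E|z-\mathbb E[z\mid\mathcal H_C]|^2$. By the Gaussian maximum-entropy bound and Jensen's inequality, this is at least
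$$\frac{n_C}{m\lambda_C}\exp\Big(-\frac{2D_C}{n_C}\Big).$$
As $K\le m/4$, we have $n_C\ge m/2$ and $n_C/m\ge e^{-4K/m}$. Moreover, $k_c/m\le\min\{1,\rho_c\}$. With $\kappa_3=4\kappa_1+4$, (13) therefore bounds the relative error below by
$$\prod_c\Big[(1+\rho_c)\,e^{\kappa_3\min\{1,\rho_c\}}\Big]^{-1}.$$
For $t\in[0,1]$ we have $e^{\kappa_3t}\le1+e^{\kappa_3}t$. Also $(1+\rho)\min\{1,\rho\}\le2\rho$. Each bracket is thus at most $1+\kappa\rho_c$, with $\kappa=1+2e^{\kappa_3}$.

**(ii) Frozen trajectory.** In (3), all scores and projections are affine in $z$ from the outset. The $C$ routing decisions together answer one $(CR,K,C)$-query. That answer and $2K$ affine functions of $z$ determine every control value. Apply Steps 1–3 with a single round, budget $K$, and $\rho=K\log(eCR/K)/m$. ∎

### C.4 Proof of Theorem 3.3

*Step 1 (one refinement).* Consider round $c$ of Algorithm 1, and put $j=k_c-1$. Sub-pool $c$ is independent of $e_c$, and the update is positively homogeneous. We may therefore condition on $e_c$ and assume $|e_c|=1$.

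Let $Q=\sum_{q\in I_c}\langle v_q,e_c\rangle^2$ and $\bar Q=\mathbb EQ$. The number $\bar Q$ does not depend on $e_c$. The components of the $v_q$ orthogonal to $e_c$ are independent of the scores, so
$$\mathbb E|e_{c+1}|^2=\mathbb E(1-\beta_cQ)^2+\beta_c^2(m-1)\bar Q.$$
As a function of the $Pj$ Gaussian scores, $Q$ is locally Lipschitz, with $|\nabla Q|^2=4Q$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}Q\le4\bar Q$. Choosing $\beta_c=1/(\bar Q+m+3)$ yields
$$\mathbb E|e_{c+1}|^2\le1-2\beta_c\bar Q+\beta_c^2\bar Q(\bar Q+m+3)=\Big(1+\frac{\bar Q}{m+3}\Big)^{-1}.$$
Divide the scores into $j$ blocks of size $P$. The sum of the top $j$ scores is at least the sum of the block maxima. Cauchy–Schwarz and Jensen's inequality then give $\bar Q\ge j\mu_P^2$.

Multiplying over rounds, $\mathbb E|e_{C+1}|^2/m$ is at most the product in the theorem. Since $m\ge2$, almost surely no residual vanishes and no scores tie. By Fubini's theorem, we can fix sub-pools for which the error bound holds and almost every $z$ produces no ties.

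*Step 2 (features).* Write a state as $x=(\zeta,u,\tau,o)\in\mathbb R^d\times\mathbb R^m\times\mathbb R\times\mathbb R$. Put $\bar G_c=G_c\cdots G_1$, with $\bar G_0=I$, and $\tilde\Gamma=\bar G_C^{-1}\Gamma$. Let $\hat z_c=z-e_c$, and fix $\eta>0$. The intended state entering group $c$ is
$$x_c^{\rm id}=\big(\bar G_{c-1}(\xi+\tilde\Gamma\hat z_c),\ \eta\hat z_c,\ \eta(c-1),\ 1\big).$$
In particular $x_1^{\rm id}=x_1$. The linear map
$$E_cx=\Pi\big(\bar G_{c-1}^{-1}\zeta-\tilde\Gamma u/\eta\big)-u/\eta$$
satisfies $E_cx_c^{\rm id}=e_c$. For each $v_q$ in sub-pool $c$, create a feature with
$$a_q^\top x=\langle v_q,E_cx\rangle,\qquad b_q=k_c\beta_c\,(\bar G_c\tilde\Gamma v_q,\ \eta v_q,\ 0,\ 0).$$
Add to sub-pool $c$ one counter feature, with $a^\top x=o$ and $b=k_c(0,0,\eta,0)$. This uses at most $PK\le R$ features. Set all parameters of any remaining features to zero.

If intervention $c$ selects its counter and $I_c$, with all weights equal to $1/k_c$, then (1) maps $x_c^{\rm id}$ to $x_{c+1}^{\rm id}$.

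*Step 3 (shared router).* Define the linear forms $B_i(x)=2i(\tau/\eta+o)-i^2o$ for $1\le i\le C$. They satisfy
$$B_i(x_c^{\rm id})=c^2-(i-c)^2.$$
This has a unique maximum at $i=c$, and the maximum is positive. For a parameter $M>0$, give the features of sub-pool $i$ the linear scores
$$w_q^\top x=M^{-1}B_i(x)+M^{-3}\langle v_q,E_ix\rangle,$$
and give its counter the score $M^{-1}B_i(x)+M^{-2}o$.

Fix $\xi$ producing no ties, and let $M\to\infty$. Suppose inductively that $x_c\to x_c^{\rm id}$. For large $M$, sub-pool $c$ outranks all other features. Its counter ranks first, and the next $k_c-1$ features are those of $I_c$. All scores tend to zero, so the selected softmax weights tend to $1/k_c$. Hence $x_{c+1}\to x_{c+1}^{\rm id}$.

*Step 4 (limits).* The vectors $a_q,b_q$ do not depend on $M$, and the softmax weights lie in $[0,1]$. Thus $|x_{C+1}|$ is bounded by a multiple of $1+|\xi|$, uniformly in $M$. By dominated convergence, the squared error tends to
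$$\mathbb E|x_{C+1}^{\rm id}-y^\star|^2=\gamma^2\,\mathbb E|e_{C+1}|^2+\eta^2\big(\mathbb E|\hat z_{C+1}|^2+C^2\big).$$
Letting $\eta\to0$ proves the bound on the infimum. ∎

### C.5 Proofs of Corollaries 4.1 and 4.2

*Corollary 4.1.* The hypotheses give $P\ge\sqrt R$, $k_c-1\ge k_c/2$, $m+3\le2m$ and $\log(eR/k_c)\le2\log R$. The two product bounds now follow from Theorems 3.2(i) and 3.3.

For $a>0$, the AM–GM inequality gives $\prod_c(1+ak_c)\le(1+aK/C)^C$, with equality for equal budgets. The right side is at least $1/\varepsilon$ exactly when $K\ge C(\varepsilon^{-1/C}-1)/a$. Apply this with $a=\kappa_2\log R/m$ for necessity, and with $a=\log R/(\kappa_2m)$ for sufficiency. ∎

*Corollary 4.2.* Each of the $C+1$ budgets is at least $2$ and at least $m/(8C+8)$. By Corollary 4.1, their optimal error is at most
$$\Big(\frac{8\kappa_2(C+1)}{\log R}\Big)^{C+1}.$$
If $\log R'>\sqrt m$, then $\log R'>(\log R)^2\ge(\log R)^{1+1/C}$, and the claim holds. Otherwise Theorem 3.2(i) applies. Since $\kappa\ge1$, every allocation over $C$ interventions has error at least $(2\kappa\log(eR'))^{-C}$. Comparing the two bounds and taking $C$-th roots proves the claim. ∎
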